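# The Oracle Complexity of the Maximum Traveling Salesman Problem with Submodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many oracle calls are needed to find a good tour on $n$ vertices when the reward is a monotone submodular function of the edges with curvature $\kappa$. The linear relaxation of the reward gives the ratio $1-\kappa$ with $n^2$ calls. We consider the better ratios $1-\theta\kappa$ with $\theta<1$. For every $\theta>1/\mathrm e$ we give a deterministic algorithm that runs in time $2^{O(n)}$. When $\kappa$ is small, $2^{\Omega(n)}$ calls are also necessary, even with randomization and unlimited computation. The linear relaxation is therefore optimal to first order in $\kappa$ among subexponential algorithms, which is false for matroids and for 2-matchings. For $\theta\le 1/\mathrm e$ and every $\kappa>0$, the number of calls needed is $n^{(1-\mathrm e\theta+o(1))n}$. All of the results hold for undirected and directed graphs.

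## I. Introduction

The max-TSP asks for a Hamiltonian cycle of largest reward in a complete graph. When the reward is a sum of edge weights, it can be approximated within $4/5$ in polynomial time [1]. Dynamic programming solves it exactly in time $2^{O(n)}$ [2], far below the $n^{(1+o(1))n}$ cost of listing all tours. The difficulty is purely computational, since $n^2$ numbers describe the instance.

Motivated by mobile sensing, Jawaid and Smith [3] let the reward be a monotone submodular function given by a value oracle. For curvature $\kappa$ they obtain the ratios $\frac1{2+\kappa}$ and $\frac23(1-\kappa)$ with $O(n^3)$ oracle calls. In the second ratio, the factor $1-\kappa$ comes from replacing the reward by its linear relaxation. The factor $\frac23$ comes from breaking the subtours of a 2-matching, and it disappears if the linear problem is solved exactly. This suggests that subtours cost computation but no information. We ask whether that is so: *how many oracle calls does it take to recover a given fraction of the loss $\kappa$?*

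The answer is largely known for simpler constraints. Over a matroid, the ratio $1-\kappa/\mathrm e-\epsilon$ can be reached in polynomial time, and polynomially many calls cannot beat $1-\kappa/\mathrm e$ [4]. For a cardinality constraint, Nemhauser and Wolsey [5] showed that partial enumeration is essentially the best use of additional calls. Local search gives $\frac12-\epsilon$ for two matroids and for $b$-matchings, and $\frac13-\epsilon$ for three matroids, which covers directed tours [6], [7]. Recent work extends the ratio $\frac12-\epsilon$ to near-perfect bipartite matchings [8]. Exponential-time algorithms for matchoid constraints are known for linear and coverage objectives [9]. We know of no earlier single-exponential algorithm that reaches the matroid ratio on tours, and of no oracle lower bound for tours below that ratio.

*Contributions:* We show that the number of calls needed for the ratio $1-\theta\kappa$ has three regimes.

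| Remaining loss | Oracle calls | Curvature |
|---|---|---|
| $\theta\ge1$ | at most $n^2$ | every $\kappa$ |
| $1/\mathrm e<\theta<1$ | $2^{\Theta(n)}$ | upper bound for every $\kappa$; lower bound for $0<\kappa\le\kappa_0(\theta)$ |
| $0\le\theta\le1/\mathrm e$ | $n^{(1-\mathrm e\theta+o(1))n}$ | every $\kappa>0$ |

The first row is the linear relaxation of [3]. The other two are new, and their upper bounds also bound deterministic running time. The middle regime does not exist for matroids. For $\theta>\frac12$ it is caused by the subtour constraints, since 2-matchings then need only polynomial time.

The algorithm computes a set of $O(n)$ candidate edges. Either this set contains a valuable part of the optimum, which can be guessed, or it contains a good substitute for the optimum. The exponential lower bound uses subtours to confine good tours to the neighbourhood of an error-correcting code, and then hides one codeword using the matroids of Balcan and Harvey [10].

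*Organization:* Section II collects background, and Section III states the problem and the main theorem. Section IV gives the algorithm. Sections V and VI prove the two lower bounds. Section VII treats directed graphs, and Section VIII lists open problems.

## II. Preliminaries

### A. Submodularity

A **reward** on a finite set $E$ is a monotone submodular function $f:2^E\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$. The reward has **curvature** at most $\kappa$ if $f(e\mid A)\ge(1-\kappa)f(e)$ whenever $e\notin A$.

As in [4], we split $f=\ell+g$, where $\ell$ is linear with $\ell(e)=f(e\mid E\setminus\{e\})$. Then $g$ is a reward. Since $\ell(S)\ge(1-\kappa)\sum_{e\in S}f(e)\ge(1-\kappa)f(S)$,
$$g(S)\le\kappa f(S)\qquad\text{for all }S. \tag{1}$$

**Lemma II.1** (see [3]). *If $D_1,\dots,D_L$ are disjoint subsets of $S$, then $f(S\setminus D_i)\ge(1-1/L)f(S)$ for some $i$.*

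*Proof.* By submodularity, $\sum_i f(D_i\mid S\setminus D_i)\le f(S)$. ∎

### B. Local Search

All $b$-matchings below are simple, meaning that no edge is repeated. The next lemma is the local search guarantee of [6], [7]. We include a proof of the form that we use.

**Lemma II.2.** *Fix $\epsilon>0$ and $b\in\{1,2\}$. Given a graph and a reward $h$ on its edges, one can find in polynomial time a $b$-matching $P$ such that every $b$-matching $Q$ satisfies*
$$(2+\epsilon)h(P)\ge h(P\cup Q)+h(P\cap Q).$$
*In particular, $(1+\epsilon)h(P)\ge h(Q\mid P)$.*

*Proof.* Let the graph have $m$ edges, and put $L=1+\lceil2/\epsilon\rceil$. Start from the best single edge. While changing at most $4L$ edges gives a $b$-matching of value more than $(1+\frac{\epsilon}{4m})h(P)$, make the change. This stops after polynomially many steps.

At each vertex, pair edges of $P\setminus Q$ with edges of $Q\setminus P$ as far as possible. This splits $P\triangle Q$ into alternating trails. Number the $Q$-edges consecutively along each trail, and delete one residue class $D$ modulo $L$. By Lemma II.1 the class can be chosen so that $h(Q\setminus D\mid P)\ge(1-1/L)h(Q\mid P)$.

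Each remaining piece $X$ has at most $4L$ edges, and $P\triangle X$ is a $b$-matching. Hence
$$h(X\cap Q\mid P)-h(X\cap P\mid P\setminus X)\le h(P\triangle X)-h(P)\le\tfrac{\epsilon}{4m}h(P).$$
Summing over the pieces and using submodularity gives
$$(1-1/L)\,h(Q\mid P)\le h(P)-h(P\cap Q)+\tfrac\epsilon4h(P).$$
The claim follows from the choice of $L$. ∎

**Corollary II.3.** *A reward of curvature at most $\kappa$ can be maximized over matchings or 2-matchings within $1-\kappa/2-\epsilon$ in polynomial time.*

*Proof.* Apply the lemma to $h=g+2\ell$. Its right side is at least $g(Q)+2\ell(P)+2\ell(Q)$. Therefore $(2+2\epsilon)f(P)\ge g(Q)+2\ell(Q)$, which is at least $(2-\kappa)f(Q)$ by (1). ∎

### C. Indistinguishable Rewards

Both lower bounds use the following standard observation.

**Lemma II.4.** *Let $f_*$ be a fixed reward and $f_a$ a random reward with $\Pr[f_a(S)\ne f_*(S)]\le\pi$ for every $S$. Suppose that a randomized algorithm always makes at most $k$ calls. When it is run on $f_a$, its output $T$ satisfies $f_a(T)=f_*(T)$ with probability at least $1-(k+1)\pi$.*

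*Proof.* Fix the coins of the algorithm and run it on $f_*$. With the stated probability, $f_a$ agrees with $f_*$ on all queries and on the output of this run. The run on $f_a$ is then identical. ∎

## III. Problem Formulation

Let $(V,E)$ be the complete graph on $n$ vertices, and let $f$ be a reward on $E$. A **tour** is the edge set of a Hamiltonian cycle, and $\mathrm{OPT}$ is the largest reward of a tour.

Consider randomized algorithms, with unlimited computation, that return a tour of expected reward at least $(1-\theta\kappa)\mathrm{OPT}$ for every reward of curvature at most $\kappa$. Let $C_n(\kappa,\theta)$ be the smallest worst-case number of oracle calls of such an algorithm. In running times, oracle calls and arithmetic operations have unit cost.

**Theorem III.1.** *Fix $\kappa\in(0,1]$ and $\theta\ge0$, and let $n\to\infty$.*

1. *If $\theta\ge1$, then $C_n(\kappa,\theta)\le n^2$.*
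2. *If $\theta>1/\mathrm e$, then $C_n(\kappa,\theta)\le2^{O(n)}$.*
3. *For every $\theta<1$ there is $\kappa_0(\theta)>0$ such that $C_n(\kappa,\theta)\ge2^{\Omega(n)}$ whenever $\kappa\le\kappa_0(\theta)$.*
4. *If $\theta\le1/\mathrm e$, then $C_n(\kappa,\theta)=n^{(1-\mathrm e\theta+o(1))n}$.*

Part 1 follows from the linear relaxation argument of [3]. If the tour $T$ maximizes $\sum_{e\in T}f(e)$, then $f(T)\ge(1-\kappa)\sum_{e\in T}f(e)\ge(1-\kappa)\mathrm{OPT}$. The next three sections prove the other parts.

*Remark III.2.* Some restriction on $\kappa$ is needed in part 3. At $\kappa=1$, the greedy algorithm of [3] reaches $\theta=2/3$ with $O(n^3)$ calls.

## IV. A Single-Exponential Algorithm

We first analyze a random process that extracts a matching from a graph of bounded degree. We then use the process to select candidate edges, and finally we search over the candidates.

### A. A Random Matching Process

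The process is a version of Rödl's nibble [11]. It also removes a few vertices at random, and this noise hides the effect that any one vertex has on the rest of the graph.

Fix $q\in(0,\frac14]$. Put $r=q+q^2$ and $\sigma_j=\mathrm e^{-rj}$, and let $t$ be the least integer with $\sigma_t\le\sqrt q$. Let $H_1,\dots,H_t$ be edge-disjoint simple graphs on a common vertex set, each of maximum degree at most $K$. Write $d_j(v)$ for the degree of $v$ in $H_j$. All vertices start alive, and round $j=1,\dots,t$ runs as follows.

1. Each edge of $H_j$ **fires** with probability $y_j=q/(K\sigma_{j-1})\le\sqrt q/K$.
2. Each vertex $v$, alive or not, is **struck** with probability $s_{j,v}=1-\exp(-r+q\,d_j(v)/K)$.
3. A fired edge is **taken** if both of its ends were alive at the start of the round.
4. Struck vertices and ends of taken edges die.

All coins are independent. Let $Z_j$ be the set of edges taken in the first $j$ rounds. For a vertex set $A$, let $Z_j^A$ consist of the edges of $Z_j$ with no end in $A$. Let $I_j^A$ be the indicator that all of $A$ is alive after round $j$.

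**Lemma IV.1.** *There is $\eta=\eta(q,K)$, tending to $0$ as $K\to\infty$ with $q$ fixed, such that*
$$\Bigl|\,\mathbb E\bigl[I_j^A\,\psi(Z_j^A)\bigr]-\sigma_j^{|A|}\,\mathbb E\,\psi(Z_j^A)\Bigr|\le\eta$$
*for all $j\le t$, all sets $A$ of one or two vertices, and all functions $\psi$ with values in $[0,1]$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. All asymptotic notation refers to $K\to\infty$ and is uniform in the graphs, $A$ and $\psi$.

*The history outside $A$.* Say that $v\notin A$ is *hit* in round $i$ if it is struck, or if a fired edge joins it to a vertex of $A$ that is alive at the start of the round. Let $\xi_i$ record the hit vertices and the fired edges that avoid $A$. The sequence $\xi=(\xi_1,\dots,\xi_j)$ determines the history outside $A$, namely the taken edges that avoid $A$ and the deaths outside $A$.

Define $\xi^\circ$ in the same way, with struck vertices in place of hit vertices. Applying the same rule to $\xi^\circ$ gives the *reference history*.

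Condition on all coins before round $i$. The vertices $v\notin A$ are then hit independently of each other and of the edges that avoid $A$. The probabilities are $s_{i,v}+\delta_v$, where $0\le\delta_v\le2y_i$ and $\sum_v\delta_v\le2Ky_i$. Thus $\sum_v\delta_v^2\le4/K$. Also $s_{i,v}\in[1-\mathrm e^{-q^2},1-\mathrm e^{-r}]$. The $\chi^2$-divergence of the conditional law of $\xi_i$ from the law of $\xi_i^\circ$ is therefore
$$\prod_{v\notin A}\Bigl(1+\frac{\delta_v^2}{s_{i,v}(1-s_{i,v})}\Bigr)-1=O(1/K).$$
Total variation distance is at most the square root of this quantity. The $\xi_i^\circ$ are independent, so coupling round by round gives
$$d_{\mathrm{TV}}(\xi,\xi^\circ)=o(1). \tag{2}$$

*The survival of $A$.* For $u\in A$ and $i\le j$, count the $H_i$-neighbours of $u$ outside $A$ that are alive at the start of round $i$. By the induction hypothesis with $\psi=1$, this count has mean $\sigma_{i-1}d_i(u)+o(K)$ and variance $o(K^2)$. Let $D_{i,u}$ be the same count in the reference history. By Chebyshev's inequality and (2), with probability $1-o(1)$,
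$$D_{i,u}=\sigma_{i-1}d_i(u)+o(K)\qquad\text{for all }i\le j,\ u\in A. \tag{3}$$

As long as all of $A$ survives, the true and reference histories coincide. Hence $I_j^A=1$ exactly when, in each round $i\le j$, no vertex of $A$ is struck, no edge inside $A$ fires, and no edge fires between $A$ and a vertex that starts the round alive in the reference history. The coins involved are independent of $\xi^\circ$. With $a_i\in\{0,1\}$ the number of $H_i$-edges inside $A$, we get
$$\mathbb E[I_j^A\mid\xi^\circ]=\prod_{i\le j}\Bigl[(1-y_i)^{a_i}\prod_{u\in A}(1-s_{i,u})(1-y_i)^{D_{i,u}}\Bigr].$$
Under (3), each factor $(1-s_{i,u})(1-y_i)^{D_{i,u}}$ equals $\mathrm e^{-r}+o(1)$. The whole product is then $\sigma_j^{|A|}+o(1)$.

Let $Z^\circ$ be the set of edges taken in the reference history. It follows that
$$\mathbb E[I_j^A\psi(Z_j^A)]=\mathbb E[I_j^A\psi(Z^\circ)]=\sigma_j^{|A|}\,\mathbb E\psi(Z^\circ)+o(1).$$
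By (2), $\mathbb E\psi(Z^\circ)=\mathbb E\psi(Z_j^A)+o(1)$, which completes the induction. ∎

### B. Candidate Edges

We now choose the graphs $H_j$ one at a time. The increasing weights $c_j$ below follow Feldman's distorted objective [12]. The removal of collisions at the end is a standard contention resolution step [13].

**Theorem IV.2.** *Fix $\epsilon>0$. Let $B$ be a simple graph on $O(n)$ vertices. Let $f=\ell+g$, where $\ell$ is a nonnegative linear function and $g$ is a reward on the edges of $B$. In deterministic time $2^{O(n)}$ one can compute a set $H$ of $O(n)$ edges that contains a matching $M$ with*
$$f(M)\ge(1-\epsilon)f(Q)-g(Q)/\mathrm e$$
*for every matching $Q$ of $B$ that has no edge in $H$.*

*Proof.* Define
$$\mu_j=\frac{Ky_j\sigma_j^2}{1+q},\qquad c_{t+1}=1,\qquad c_j=\frac{c_{j+1}}{1+\mu_j}.$$
These numbers do not depend on $K$, and $\mu_j\le q$. As $q\to0$,
$$\mu:=\sum_{j=1}^t\mu_j=\frac{q\,\mathrm e^{-2r}(1-\sigma_t)}{(1+q)(1-\mathrm e^{-r})}\to1,\qquad\text{and hence}\qquad c_1\to1/\mathrm e. \tag{4}$$

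*Construction.* Suppose that $H_1,\dots,H_{j-1}$ have been chosen, which fixes the law of the first $j-1$ rounds. Give every unused edge an independent coin that fires with probability $y_j$. For a set $X$ of unused edges, let $X^*$ consist of those that fire and have both ends alive after round $j-1$. Put
$$\Gamma_j(X)=\mathbb E\bigl[\ell(X^*)+c_j\,g(X^*\mid Z_{j-1})\bigr].$$
This is an average of rewards, so it is a reward.

For $k=1,\dots,K$, find a matching $P_k$ among the edges not used so far. To do so, apply Lemma II.2 with accuracy $q$ to $\Gamma_j(\,\cdot\mid P_1\cup\dots\cup P_{k-1})$. Set $H_j=P_1\cup\dots\cup P_K$, and finally $H=H_1\cup\dots\cup H_t$.

For fixed $q$ and $K$, the set $H$ has $O(n)$ edges. We evaluate $\Gamma_j$ polynomially many times, always on sets of $O(n)$ edges. Each value is an average over $O(n)$ coins, so it can be computed exactly in time $2^{O(n)}$.

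*The gain in one round.* Let $Q$ be a matching with no edge in $H$. It is feasible in every call to Lemma II.2, so
$$(1+q)\,\Gamma_j(P_k\mid P_1\cup\dots\cup P_{k-1})\ge\Gamma_j(Q\mid P_1\cup\dots\cup P_k)\ge\Gamma_j(Q\mid H_j).$$
Summing over $k$ gives
$$\Gamma_j(H_j)\ge\frac K{1+q}\,\Gamma_j(Q\mid H_j). \tag{5}$$

Order the edges of $Q$, and let $Q_{<e}$ be the set of those before $e$. Put $w_e(Z)=\ell(e)+c_j\,g(e\mid Z\cup Q_{<e})$. This is nonnegative and nonincreasing in $Z$, and
$$\sum_{e\in Q}w_e(\emptyset)\le f(Q),\qquad\sum_{e\in Q}w_e(Z)\ge\ell(Q)+c_j\bigl(g(Q)-g(Z)\bigr).$$
Regard $e\in Q$ as a set of two vertices. Its coin is independent of the process. If it fires and $I_j^e=1$, then $e\in Q^*$ and $Z_j=Z_j^e$. By submodularity and Lemma IV.1,
$$\begin{aligned}
\Gamma_j(Q\mid H_j)&=\mathbb E\bigl[\ell(Q^*)+c_j\,g(Q^*\mid Z_j)\bigr]\\
&\ge y_j\sum_{e\in Q}\mathbb E\bigl[I_j^e\,w_e(Z_j^e)\bigr]\\
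&\ge y_j\sum_{e\in Q}\bigl(\sigma_j^2\,\mathbb E\,w_e(Z_j)-\eta\,w_e(\emptyset)\bigr).
\end{aligned}$$
The last step also uses $Z_j^e\subseteq Z_j$.

Write $\ell_j=\mathbb E\,\ell(Z_j)$ and $g_j=\mathbb E\,g(Z_j)$. Combining the last bound with (5) and $Ky_j\le1$ gives
$$\ell_j-\ell_{j-1}+c_j(g_j-g_{j-1})\ge\mu_j\bigl(\ell(Q)+c_jg(Q)-c_jg_j\bigr)-\eta f(Q).$$
Since $\mu_jc_j=c_{j+1}-c_j$, these inequalities telescope to
$$\mathbb E f(Z_t)\ge\mu\,\ell(Q)+(1-c_1)g(Q)-t\eta f(Q). \tag{6}$$

*Removing collisions.* Edges taken in different rounds share no vertex. Keep a taken edge $e\in H_j$ only if no adjacent edge of $H_j$ fires. The kept edges form a matching $M'\subseteq H$.

Order $H$ by rounds, and let $Z_{<e}$ be the set of taken edges before $e$. Then $f(M')\ge\sum_{e\in M'}f(e\mid Z_{<e})$. Fix $e\in H_j$ and condition on all coins except those of its adjacent edges in $H_j$. This determines whether $e$ is taken. With probability at least $1-2Ky_j\ge1-2\sqrt q$ none of the adjacent edges fires, and this outcome makes $Z_{<e}$ smallest under inclusion. Summing over $e$, we obtain
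$$\mathbb E f(M')\ge(1-2\sqrt q)\,\mathbb E f(Z_t).$$

By (4) and (6), choosing first $q$ small and then $K$ large makes this at least $(1-\epsilon)f(Q)-g(Q)/\mathrm e$. Let $M$ be the best matching in $H$. ∎

### C. Tour Using Candidate Edges

Subtours are excluded by guessing a labelling of the vertices, in the spirit of colour coding [14]. Fix $\gamma\in[0,1]$ and $\epsilon\in(0,\frac14)$, and let $L=\lceil1/\epsilon\rceil$.

For $\lambda:V\to\{1,\dots,2L\}$, let $B_\lambda$ be the bipartite graph with vertices $v^+$ and $v^-$ for $v\in V$. It has an edge $u^+v^-$ whenever $\lambda(u)<\lambda(v)$. We identify this edge with $uv\in E$, and the identification is injective. A matching of $B_\lambda$ is then a set of vertex-disjoint paths with increasing labels, so it extends to a tour.

The algorithm is as follows.

1. Enumerate all labellings $\lambda$ and all matchings $F_0$ of $B_\lambda$ with at most $\lceil\gamma n\rceil$ edges.
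2. From each $F_0$, grow a search tree of depth $L$. At a node $F$, delete the vertices covered by $F$ from $B_\lambda$. Apply Theorem IV.2 to $\ell$ and $g(\cdot\mid F)$ on the remaining graph, obtaining a set $H(F)$. The children of $F$ are the sets $F\cup M$, for all matchings $M\subseteq H(F)$.
3. Complete the node of largest reward to a tour.

**Theorem IV.3.** *The algorithm runs in time $2^{O(n)}n^{\gamma n}$ and has approximation ratio at least $1-(1-\gamma)\kappa/\mathrm e-3\epsilon$.*

*Proof.* There are $(2L)^n$ labellings and at most $2^nn^{\gamma n+1}$ roots for each. Every tree has constant depth, and every node has $2^{O(n)}$ children. This gives the running time.

Assume $n\ge L$, since smaller instances can be solved by enumeration. Number the edges of an optimal tour consecutively and delete one residue class modulo $L$. By Lemma II.1, the class can be chosen so that the remaining set $O$ has $f(O)\ge(1-\epsilon)\mathrm{OPT}$. Each path of $O$ has at most $2L$ vertices, so $O$ is a matching of some $B_\lambda$.

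Order $O$ arbitrarily, and let $F_0$ consist of the $\lceil\gamma|O|\rceil$ edges with the largest values $g(e\mid O_{<e})$. By submodularity $g(F_0)\ge\gamma g(O)$. So (1) gives
$$g(O\mid F_0)\le(1-\gamma)\kappa f(O).$$

Follow the branch $F_{i+1}=F_i\cup(O\cap H(F_i))$. All of these sets lie in $O$, so some $i<L$ has $f(F_{i+1})-f(F_i)\le\epsilon f(O)$. Let $Q=O\setminus F_{i+1}$. By submodularity, $f(F_i\cup Q)\ge(1-\epsilon)f(O)$.

The matching $Q$ lies in the graph used at $F_i$ and has no edge in $H(F_i)$. By Theorem IV.2, some child of $F_i$ has reward at least
$$f(F_i)+(1-\epsilon)f(Q\mid F_i)-\frac{g(Q\mid F_i)}{\mathrm e}\ \ge\ (1-2\epsilon)f(O)-\frac{g(O\mid F_0)}{\mathrm e}.$$
The ratio follows. ∎

Taking $\gamma=0$ proves part 2 of Theorem III.1. For $0<\theta\le1/\mathrm e$, any $\gamma\in(1-\mathrm e\theta,1]$ gives the ratio $1-\theta\kappa$ once $\epsilon$ is small. For $\theta=0$ we list all tours. This proves the upper bound in part 4.

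## V. An Exponential Lower Bound

In this section we prove part 3 of Theorem III.1. A linear term in the reward will force every good tour to encode a near-solution of a linear system. A submodular term will be small on all near-solutions except those close to one hidden solution.

Fix $\theta\in[0,1)$ and put
$$\beta=\frac{1-\theta}4,\qquad\tau=\lceil2/\beta\rceil,\qquad\alpha=\frac\beta{2\tau}.$$
All constants in the construction depend only on $\theta$.

### A. A System Whose Near-Solutions Cluster

We use a random low-density parity-check code [15]. The clustering of near-solutions of such codes is a familiar property, used for example in [16]. For a system in $N$ variables, a **near-solution** is a vector that violates at most $\alpha N/16$ equations. Distances are Hamming distances.

**Lemma V.1.** *There are a prime $p$ and integers $D\ge2$ and $\Delta$ such that the following holds for all large $N$. There is a linear system over $\mathbb F_p$ in $N$ variables in which each equation lists $D$ variables and each variable is listed at most $\Delta$ times. There are also sets $\mathcal A\subseteq\mathcal C\subseteq\mathbb F_p^N$ such that:*

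1. *$\mathcal A$ consists of at least $2^N$ exact solutions;*
2. *distinct members of $\mathcal C$ agree in at most $\alpha N$ coordinates;*
3. *every near-solution is within distance $\alpha N/4$ of a member of $\mathcal C$.*

*Proof.* Choose $p$ with $p^{\alpha/4}\ge16$, and then $D\ge2$ with $(1-\alpha/4)^D\le1/p$. Take $\lfloor(1-\alpha/2)N\rfloor$ independent homogeneous equations. Each lists a uniformly random set of $D$ variables, with uniform coefficients that may be zero.

Call a vector *intermediate* if its number of nonzero entries lies in $[\alpha N/4,(1-\alpha)N]$. Such a vector satisfies a random equation with probability at most $2/p$. The probability that it violates at most $\alpha N/4$ equations is therefore at most $4^Np^{1-(1-3\alpha/4)N}$. There are at most $2^Np^{(1-\alpha)N}$ intermediate vectors. So, except with probability $8^Np^{1-\alpha N/4}\le p2^{-N}$, all of them violate more than $\alpha N/4$ equations.

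Let $\Delta=\lceil16D^2/\alpha\rceil$. A variable of a given equation occurs in at most $D$ other equations in expectation. Hence the equation lists a variable with more than $\Delta$ occurrences with probability at most $D^2/\Delta\le\alpha/16$. With probability at least $\frac12$ there are at most $\alpha N/8$ such equations.

Fix a system with both properties and delete these equations. Every intermediate vector still violates more than $\alpha N/8$ equations. Consequently, the difference of two near-solutions is never intermediate.

Let $\mathcal A$ be a maximal set of exact solutions at pairwise distance at least $\alpha N/4$. There are at least $p^{\alpha N/2}$ solutions, and a ball of radius $\alpha N/4$ has at most $2^Np^{\alpha N/4}$ points. This gives property 1. Extend $\mathcal A$ to a maximal set $\mathcal C$ of near-solutions at pairwise distance at least $\alpha N/4$. Maximality gives property 3. Property 2 holds because no difference is intermediate. ∎

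### B. Encoding the System in Tours

Values are represented by alternating cycles, and forbidden assignments by subtours. The idea comes from Papadimitriou's reduction for 2-factors without short cycles, reported in [17].

Let $m=\Delta p^D$. For each variable $i$, create a **hub** $h_i$. For each $s\in\mathbb F_p$, create a cycle $h_i\,x_1x_2\cdots x_{4m}\,h_i$ on new vertices. We call this cycle the **petal** $(i,s)$, and its new vertices **ports**. The edges $x_{2k-1}x_{2k}$ are the *off edges* of the petal, and the others are its *on edges*. The $m$ on edges $x_{4k-2}x_{4k-1}$ are its *test edges*.

Now take each equation, together with each assignment $(s_i)$ to its $D$ variables that violates it. Reserve a fresh test edge on each of the $D$ petals $(i,s_i)$. There are enough test edges by the choice of $m$. Join the reserved edges into a **forbidden cycle** of length $2D$ using $D$ new edges, called **links**. Finally, join every port that has no link to a new leaf, and call these edges links as well.

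Each port now lies on exactly one link, one on edge and one off edge. There are $4mpN$ ports and at most $9mpN$ vertices. Given a large $n$, set $N=\lfloor n/(9mp)\rfloor$ and place this graph inside the complete graph on $n$ vertices.

Let $R$ be the set of petal edges at hubs, and put $W=2N$. For $z\in\mathbb F_p^N$, let $R_z$ consist of the $W$ hub edges of the petals $(i,z_i)$.

Define a linear function $u$ as follows. A link has weight $4$. The weight of a petal edge is the number of its ends that are ports. All other edges have weight $0$. Let
$$u_{\max}=4\cdot\#\text{links}+\#\text{ports}\le20mpN.$$
The **defect** of a tour $T$ is
$$d(T)=\bigl(u_{\max}-u(T)\bigr)+\bigl(W-|T\cap R|\bigr).$$

**Lemma V.2.** *Both terms of the defect are nonnegative. Moreover:*

1. *for every exact solution $z$, some tour $T$ has $d(T)=0$ and $T\cap R=R_z$;*
2. *for every tour $T$, some vector $z$ violates at most $\Delta d(T)$ equations and satisfies $|(T\cap R)\setminus R_z|\le2d(T)$.*

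*Proof.* Every hub has degree two in a tour $T$, so $|T\cap R|\le W$. Suppose that $T$ misses $k$ links, and that $k'$ ports have no petal edge in $T$. A port can have two petal edges in $T$ only if its link is missing, which happens for at most $2k$ ports. Hence
$$u(T)\le u_{\max}-4k+2k-k'=u_{\max}-2k-k'.$$

Call a port *bad* if $T$ misses its link or both of its petal edges. There are at most $2k+k'\le u_{\max}-u(T)$ bad ports. Call a variable *good* if its petals have no bad port and both tour edges at its hub lie in $R$. All but at most $d(T)$ variables are good.

For a good variable $i$, every port has exactly one petal edge in $T$. On each of its petals, $T$ therefore uses precisely the on edges or precisely the off edges. The hub has two edges in $R$, so exactly one petal $(i,z_i)$ is on. Choose $z_i$ arbitrarily for the other variables. If $z$ violated an equation whose variables are all good, then $T$ would contain a forbidden cycle as a subtour. This proves statement 2.

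For statement 1, take all links, the on edges of the petals $(i,z_i)$, and the off edges of all other petals. Every degree is at most two, so a cycle cannot pass through a port that is linked to a leaf. Every petal edge other than a reserved test edge has such a port as an end. Any cycle would therefore be a forbidden cycle, and none is present because $z$ is a solution. The chosen edges form disjoint paths, and any completion to a tour has the required properties. ∎

### C. Hiding One Solution

The sets $R_c$ with $c\in\mathcal C$ have size $W$, and any two of them share at most $\alpha W$ edges. The following functions are a form of the Balcan–Harvey construction [10]. We verify the properties that we need.

For $S\subseteq R$ and $J,\mathcal D\subseteq\mathcal C$, define
$$\Psi(S,J)=\Bigl|S\cup\bigcup_{c\in J}R_c\Bigr|-(1-\beta)W|J|,$$
$$\rho_{\mathcal D}(S)=\min\Bigl\{W,\ \min_{J\subseteq\mathcal D,\ |J|\le\tau}\Psi(S,J)\Bigr\}.$$

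**Lemma V.3.** *Each $\rho_{\mathcal D}$ is a reward with $\rho_{\mathcal D}(S)\le|S|$. In addition:*

1. *$\rho_{\mathcal C}(S)\le\beta W+|S\setminus R_c|$ for every $c\in\mathcal C$;*
2. *$\rho_{\mathcal C\setminus\{a\}}(R_a)=W$ for every $a\in\mathcal C$;*
3. *for each $S$, at most $\tau$ choices of $a$ give $\rho_{\mathcal C\setminus\{a\}}(S)\ne\rho_{\mathcal C}(S)$.*

*Proof.* For $|J|\le2\tau$, inclusion–exclusion gives
$$\Psi(S,J)\ge\beta W|J|-\binom{|J|}2\alpha W\ge\tfrac12\beta W|J|. \tag{7}$$
Also $\Psi(S,\emptyset)=|S|$. So $\rho=\rho_{\mathcal D}$ satisfies $0\le\rho(S)\le|S|$. It is monotone because $\Psi$ is monotone in $S$.

If $\rho(S_1)=W$ or $\rho(S_2)=W$, the submodular inequality for $S_1$ and $S_2$ follows from monotonicity. Otherwise, let $J_1$ and $J_2$ attain the two minima. Counting elements shows that
$$\Psi(S_1,J_1)+\Psi(S_2,J_2)\ge\Psi(S_1\cup S_2,J_1\cup J_2)+\Psi(S_1\cap S_2,J_1\cap J_2).$$
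The last term is at least $\rho(S_1\cap S_2)$. The term before it is at least $\rho(S_1\cup S_2)$, because either $|J_1\cup J_2|\le\tau$ or the term is at least $W$ by (7). Thus $\rho$ is submodular.

Property 1 follows by taking $J=\{c\}$. For property 2, if $a\notin J$ and $|J|\le\tau$, then
$$\Psi(R_a,J)\ge W+\beta W|J|-\binom{|J|+1}2\alpha W\ge W.$$
For property 3, note that removing $a$ cannot lower the value. If $\rho_{\mathcal C}(S)=W$, it cannot raise it either. Otherwise fix a minimizing $J$. The value is unchanged for every $a\notin J$. ∎

### D. The Lower Bound

*Proof of Theorem III.1, part 3.* Put
$$\omega=\frac\beta{10mp},\qquad\nu=\frac\alpha{16\Delta},\qquad\kappa_0(\theta)=\frac{\omega\nu}2,$$
and let $0<\kappa\le\kappa_0(\theta)$. For $\mathcal D\subseteq\mathcal C$, define
$$f_{\mathcal D}(S)=\omega\,u(S)+(1-\kappa)|S\cap R|+\kappa\,\rho_{\mathcal D}(S\cap R).$$
This reward has curvature at most $\kappa$, since $\rho_{\mathcal D}$ is at most $1$ on single edges. Every tour has reward at most
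$$U:=\omega u_{\max}+W\le(1+\beta)W.$$
Let $f_*=f_{\mathcal C}$, and let $f_a=f_{\mathcal C\setminus\{a\}}$ with $a$ uniform in $\mathcal A$. By Lemmas V.2 and V.3, the optimum of $f_a$ equals $U$.

We next bound $f_*(T)$ for an arbitrary tour $T$. If $d(T)>\nu N$, then
$$f_*(T)\le\omega u(T)+|T\cap R|\le U-\omega\nu N\le U-\kappa W.$$
If $d(T)\le\nu N$, the vector $z$ of Lemma V.2 is a near-solution. It lies within distance $\alpha N/4$ of some $c\in\mathcal C$, so
$$|(T\cap R)\setminus R_c|\le(\nu+\alpha/4)W\le\beta W.$$
Then $\rho_{\mathcal C}(T\cap R)\le2\beta W$, and $f_*(T)\le U-\kappa(1-2\beta)W$.

We have $(1-2\beta)W\ge(1-3\beta)U=(\theta+\beta)U$. In both cases, therefore,
$$f_*(T)\le(1-\theta\kappa-\beta\kappa)\,U.$$
An algorithm with ratio $1-\theta\kappa$ must thus return a tour with $f_a(T)\ne f_*(T)$ with probability at least $\beta\kappa$. By Lemma V.3, we may apply Lemma II.4 with $\pi=\tau2^{-N}$. The algorithm makes at least $\beta\kappa2^N/\tau-1=2^{\Omega(n)}$ calls. ∎

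*Remark V.4.* Parts 1 and 3 show that the best ratio for tours with $2^{o(n)}$ calls is $1-\kappa+o(\kappa)$ as $\kappa\to0$. For 2-matchings, Corollary II.3 gives $1-\kappa/2-\epsilon$ in polynomial time.

## VI. A Factorial Lower Bound

It remains to prove the lower bound in part 4. We use a continuous version of the functions of Nemhauser and Wolsey [5], add a linear term as in [4], and hide a random tour.

**Theorem VI.1.** *Let $\kappa\in(0,1]$, $0\le\theta<1/\mathrm e$ and $0<\gamma<1-\mathrm e\theta$. Then $C_n(\kappa,\theta)\ge2^{-O(n)}n^{\gamma n}$.*

*Proof.* For $s\ge0$, $x\in[0,1]$ and $y\ge0$, define
$$h(s)=\begin{cases}s,&s\le\gamma,\\1-(1-\gamma)\mathrm e^{-(s-\gamma)/(1-\gamma)},&s\ge\gamma,\end{cases}$$
$$\varphi(x,y)=\begin{cases}h(x+y),&x\le\gamma,\\1-(1-x)\mathrm e^{-y/(1-\gamma)},&x\ge\gamma.\end{cases}$$
The two formulas for $\varphi$ have the same value and gradient on the line $x=\gamma$. Both partial derivatives lie in $[0,1]$ and are nonincreasing in both variables. Moreover $\partial_x\varphi\ge\partial_y\varphi$, so $\varphi(x,y)\ge h(x+y)$.

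Let $\delta=\frac12\bigl((1-\gamma)/\mathrm e-\theta\bigr)>0$. For a uniformly random tour $O$, put
$$f_O(S)=(1-\kappa)\frac{|S|}n+\kappa\min\Bigl\{1-\delta,\ \varphi\Bigl(\frac{|S\cap O|}n,\frac{|S\setminus O|}n\Bigr)\Bigr\}.$$
Define $f_*$ in the same way, with $h(|S|/n)$ in place of $\varphi$. By the properties of the derivatives, these are rewards of curvature at most $\kappa$.

The optimum of $f_O$ is $1-\kappa\delta$, so the algorithm needs expected reward at least $1-\theta\kappa-\kappa\delta$. On the other hand, every tour $T$ has
$$f_*(T)\le1-\kappa(1-\gamma)/\mathrm e=1-\theta\kappa-2\kappa\delta.$$
The output must therefore satisfy $f_O(T)\ne f_*(T)$ with probability at least $\kappa\delta$.

Choose a constant $b$ with $h(b)\ge1-\delta$. If $f_O(S)\ne f_*(S)$, then $|S|<bn$ and $|S\cap O|\ge k:=\lceil\gamma n\rceil$. For large $n$ we have $k<n$. A fixed set of $k$ edges then lies in $O$ with probability at most
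$$2^k\,\frac{(n-k-1)!}{(n-1)!}\le\frac{2^k}{k!}.$$
For every $S$ it follows that
$$\Pr[f_O(S)\ne f_*(S)]\le2^{bn}\,2^k/k!=2^{O(n)}n^{-\gamma n}.$$
Lemma II.4 completes the proof. ∎

Letting $\gamma$ approach $1-\mathrm e\theta$ gives the lower bound in part 4 for $\theta<1/\mathrm e$. At $\theta=1/\mathrm e$ it suffices that at least one call is needed, as is seen by placing all of the reward on one random edge. This completes the proof of Theorem III.1.

## VII. Extension to Directed Graphs

**Theorem VII.1.** *Theorems III.1 and IV.3 also hold for directed tours in the complete directed graph.*

*Proof.* The linear relaxation argument is unchanged. In Section IV-C, identify the edge $u^+v^-$ of $B_\lambda$ with the arc $(u,v)$. Matchings are then disjoint directed paths, and the same analysis applies.

In Section V, count $u(S)$ and $|S\cap R|$ arc by arc, giving each arc the weight of its underlying edge. Apply $\rho_{\mathcal D}$ to the set of underlying edges that lie in $R$. This again gives a reward of curvature at most $\kappa$. Each directed tour has the value of its underlying tour, so the lower bound carries over.

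In Section VI, take $O$ to be a random directed tour. The same estimates hold. ∎

## VIII. Conclusions and Future Directions

We have determined how the number of oracle calls for the submodular max-TSP grows with the required ratio, for all ratios when the curvature is small. Single-exponential time reaches $1-\kappa/\mathrm e-\epsilon$ for every curvature. Any fixed ratio above $1-\kappa/\mathrm e$ costs a power of $n!$, and the exponent is linear in the improvement. For small curvature, recovering any fixed fraction of the loss of the linear relaxation already costs exponentially many calls.

Several questions remain. Our threshold $\kappa_0(\theta)$ is very small, and we do not know whether polynomially many calls can reach $1-1/\mathrm e-\epsilon$ at $\kappa=1$. The order of the $o(\kappa)$ term in Remark V.4 is also unknown. Finally, the base of the exponential in Theorem IV.3 grows quickly as $\epsilon\to0$, and it is open whether an absolute constant would do.
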